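# The structure of Rényi block entropies on spin chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which sequences occur as the $\alpha$-Rényi entropies of blocks of $\ell=1,2,\dots$ consecutive sites in a translation-invariant state of an infinite chain of finite-dimensional spins.

For $0<\alpha<1$ the answer is exact. Apart from zero, they are the sequences that have bounded increments and a positive lower bound, and each comes from a pure state. If the local dimension $d$ is fixed, the increments are at most $\log d$ in size, and up to sublinear terms there is exactly one further constraint.

For $1<\alpha\le\infty$, every non-negative sequence starting from zero, with increments at most $\log d$ in size and upper growth rate below $\log d$, is attained by an ergodic state up to an error $(\frac{\alpha}{\alpha-1}+o(1))\log\ell$. Sublinear sequences are attained to the same accuracy by pure states of larger spins. The coefficient is optimal. This follows from a non-homogeneous inequality, which also shows that for $\alpha>1$ an area law along any infinite set of block lengths implies the area law for all of them.

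We also describe the classical sequences up to $O(\log\ell)$.

## I. Prologue

For a translation-invariant state $\rho$ of a spin chain, call the sequence
$$s_\alpha(\ell)=S_\alpha(\rho_{[1,\ell]}),\qquad S_\alpha(\sigma)=\frac1{1-\alpha}\log\operatorname{Tr}\sigma^\alpha,$$
its *profile* of order $\alpha$. For the von Neumann entropy ($\alpha=1$), strong subadditivity and weak monotonicity [2] make every profile concave and non-decreasing.

Linden, Mosonyi and Winter [1] showed that for positive $\alpha\ne1$ the entropies of the marginals of a general state obey no homogeneous inequality beyond non-negativity. Spin chains were among their motivations. They noted that $s_\alpha(\ell)/\ell$ was known to converge only in special cases. They also noted that it was unknown whether oscillating profiles, observed for $\alpha>2$ in [3], exist for $\alpha$ close to $1$.

Their theorems do not settle these points, because a chain is much more constrained than a collection of unrelated parties. One state with one finite local dimension must serve infinitely many block lengths, and each block overlaps many translates with the same entropy. We therefore ask: *which sequences are profiles?*

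For $0<\alpha<1$, translation invariance imposes only the obvious conditions, even on pure states (Theorem 3). Fixing the local dimension adds one inequality: beyond length $j$, the entropy cannot fall below $s_\alpha(j)$ by more than $\frac j2\log d$. Up to sublinear terms nothing else is added (Theorem 5).

For $\alpha>1$, the obvious conditions suffice up to a logarithmic error (Theorem 8). Below that scale, translation invariance restores a weak form of monotonicity (Proposition 9). This determines the optimal coefficient of the error and gives the statement about area laws (Theorem 10). Classical chains are treated in Section V.

In particular, for every positive $\alpha\neq1$ there are pure states whose profiles oscillate with unbounded amplitude. For $\alpha<1$, the regularized entropy of a pure state need not exist.

## II. Block entropies and tilings

Earlier work has mostly concerned particular models or rates of growth. Oscillating corrections were found in critical [4] and gapped [3] chains. Schuch et al. [5] gave families of states on finite chains whose entropy scaling depends strongly on $\alpha$. Farkas and Zimborás [6] showed that the von Neumann profile of a pure state can exceed any given sublinear function for large $\ell$. Wu et al. [7] constructed an ergodic process whose Rényi entropy rate is discontinuous at $\alpha=1$. We know of no earlier description of the set of profiles for positive $\alpha\neq1$.

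From [1] we take the idea that a rare component controls $S_\alpha$: one of high entropy if $\alpha<1$, and one of low entropy if $\alpha>1$. The task here is to design components that affect the intended block length, in whatever position they occur, without disturbing the others.

All states of chains below are translation-invariant unless they are auxiliary, and the local dimension $d\geq2$ is finite. Logarithms are binary. Put
$$\kappa=\frac{\alpha}{|1-\alpha|},$$
with $\kappa=1$ for $\alpha=\infty$. In terms of Schatten norms, $S_\alpha(\sigma)=\pm\kappa\log\|\sigma\|_\alpha$, with the plus sign for $\alpha<1$. We use three standard facts: $S_\alpha$ is non-increasing in $\alpha$; the map $X\mapsto\operatorname{Tr}|X|^q$ is subadditive for $0<q\le1$ [8]; and [9]
$$|S_\alpha(\rho_{AB})-S_\alpha(\rho_A)|\le\log\dim B.\tag{1}$$

Call $f:\{0,1,2,\dots\}\to\mathbb R_{\ge0}$ *$d$-admissible* if $f(0)=0$ and $|f(\ell+1)-f(\ell)|\le\log d$ for all $\ell$. By (1), every profile in local dimension $d$ is $d$-admissible.

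A state is *flat* if it is proportional to a projection. A *pair* is a maximally entangled state of two qudits. It is *cut* by a region that contains exactly one of them. A *rainbow* of $m$ pairs centred at a bond joins the $k$th qudit to its left with the $k$th to its right, for $k\le m$ (cf. [10]).

Let $(p_n)_{n\ge1}$ be a probability distribution with all $p_n>0$ and finite mean $\mu$. The associated stationary renewal process $P$ is a random partition of $\mathbb Z$ into intervals, or *tiles*. A given interval of length $n$ is a tile with probability $p_n/\mu$. We encode a tiling by *flags* $\omega_i\in\{0,1\}$, with $\omega_i=1$ if a tile starts at $i$.

For a tiling $\omega$ of a finite interval, let $W(\omega)$ be the product of the $p_n$ over its tiles. Let $u_k\le1$ be the total weight of the tilings of $k$ sites. The renewal theorem [11] states that $u_k\to1/\mu$.

We superpose tilings with square-root amplitudes, a familiar way of turning a classical measure into a pure state [12]. Let $\chi$ be a pure translation-invariant state of a chain with site space $\mathcal K$, with GNS vector $|\chi\rangle$. Let $U_n$ be unitaries on $\mathcal K^{\otimes n}$, and write $U_\omega$ for their product over the tiles of $\omega$. Summing over the tilings of $(-L,L]$, set
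$$\Psi_L=\sum_\omega\sqrt{P_L(\omega)}\;|\omega\rangle\otimes U_\omega|\chi\rangle,\qquad P_L(\omega)=\frac{W(\omega)}{u_{2L}}.\tag{2}$$

**Lemma 1.** *As $L\to\infty$, the local marginals of $\Psi_L$ converge to those of a pure translation-invariant state $\rho$ with site space $\mathbb C^2\otimes\mathcal K$. They are continuous under pointwise convergence of $p$, within any family satisfying $p_n\le\bar p_n$ with $\sum_n n\bar p_n<\infty$.*

**Proof.** Consider an operator $|a'\rangle\langle a|\otimes A$ on an interval $I$, where $a,a'$ are flag strings. For $\omega$ with $\omega_I=a$, obtain $\omega'$ by replacing $a$ with $a'$. Only the tiles between the last start left of $I$ and the first start right of $I$ matter. Summing over the other tiles gives a factor $u_ju_k/u_{2L}$, which is bounded and tends to $1/\mu$. Hence
$$\rho(|a'\rangle\langle a|\otimes A)=\frac1\mu\sum\sqrt{W(\omega)W(\omega')}\;\chi(U_{\omega'}^*AU_\omega),$$
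where the sum is over these finite stretches of tiles.

A stretch has at most $|I|+1$ tiles, and a first tile of length $n$ has at most $n$ positions. Since $\sqrt{WW'}\le W+W'$, dominated convergence justifies both the limit and the continuity. The formula is translation-invariant.

To prove purity, represent the chain on $L^2(P;\mathcal H_\chi)$, where $\mathcal H_\chi$ is the GNS space of $\chi$. Diagonal flag operators act by multiplication. A spin operator $A$ and the flip $X_i$ of flag $i$ act by
$$(A\xi)(\omega)=U_\omega^*AU_\omega\,\xi(\omega),\qquad (X_i\xi)(\omega)=\sqrt{\frac{W(\omega^i)}{W(\omega)}}\;U_\omega^*U_{\omega^i}\,\xi(\omega^i).$$
Here $\omega^i$ is the flipped configuration, and all but finitely many tiles cancel in each expression. The constant function $|\chi\rangle$ gives the state $\rho$.

An operator in the commutant commutes with $L^\infty(P)$, so it acts fibrewise. As $\chi$ is pure, it is a scalar on almost every fibre. This scalar function is invariant under flips, so it is measurable with respect to the two-sided tail of $P$.

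That tail is trivial. Indeed, condition on the flags outside $[-k,k]$ and on the first and last start inside. These two starts tend to $-\infty$ and $+\infty$ almost surely. By the renewal theorem, the conditional probability of each local event then tends to its unconditional probability. The representation is therefore irreducible. ∎

## III. $0<\alpha<1$

We first construct states with one parameter for each block length, such that the parameters act almost independently.

**Lemma 2.** *Let $f$ be $d_0$-admissible, $Z(\ell)=2^{(1-\alpha)f(\ell)}$, and $\eta>0$. For $D$ large enough there are pure states $\rho^y$ of local dimension $2D^2$, indexed by the sequences with $0<y_m\le2Z(m)$, such that*
$$\bigl|\operatorname{Tr}(\rho^y_{[1,\ell]})^\alpha-1-y_\ell\bigr|\le\eta Z(\ell)\qquad\text{for all }\ell\ge1.$$
*Their marginals are continuous in $y$ for the product topology.*

**Proof.** Each site holds a flag and two $D$-dimensional qudits, placed side by side. Let $\chi$ be the product state with all qudits in $|0\rangle$. In a tile of length $3m$, call the middle $m$ sites the *core*. Let $U_{3m}$ prepare two rainbows of $m$ pairs each, centred at the two ends of the core. For all other lengths let $U_n=1$.

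Put $\theta=(d_0/D)^{1-\alpha}$ and
$$p_{3m}^\alpha=y_mD^{-2m(1-\alpha)},\qquad p_n^\alpha=\theta^{n/3}\quad(n\ge2,\ 3\nmid n).$$
Give the remaining probability to $p_1$. Since $Z(m)\le d_0^{(1-\alpha)m}$, we have $p_n^\alpha\le2\theta^{n/3}$ for all $n\ge2$. So Lemma 1 applies for large $D$, and $\mu\to1$ as $D\to\infty$, uniformly in $y$.

Fix $I=[1,\ell]$. A tile *straddles* an end of $I$ if it contains the sites on both sides of that end. For such a tile $T$, let $c(T)$ be the number of its pairs cut by $I$, and put
$$w(T)=p_{|T|}^\alpha D^{(1-\alpha)c(T)}.$$
There are two kinds of straddling tiles.

*First kind: both rainbows contain cut pairs.* Then each rainbow contains one end of $I$. Let these ends be displaced by $i$ and $j$ sites from the respective centres. The pair $(i,j)$ determines $T$, and
$$c(T)=2m-2|i|-2|j|,\qquad |m-\ell|\le|i|+|j|.$$
Admissibility gives $Z(m)\le Z(\ell)d_0^{(1-\alpha)|m-\ell|}$, so $w(T)\le2Z(\ell)\theta^{|i|+|j|}$. Denote by $T_*$ the tile with $i=j=0$, whose core is $I$.

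*Second kind: all others.* If $T$ has length $3m$, then $c(T)\le m$. Thus $w(T)\le2\theta^{n/3}$ for every tile of this kind with length $n$. There are at most $2n$ such tiles of length $n$.

Decompose $\Psi_L=\sum_\tau\Psi_\tau$ according to the set $\tau$ of straddling tiles. This set has at most two elements, and a tile of the first kind occurs alone. Given $\tau$, each remaining stretch lies entirely inside or outside $I$, and the stretches are tiled independently. So $\Psi_\tau$ has a flat Schmidt spectrum across $I$, of rank $\prod_{T\in\tau}D^{c(T)}$. For large $D$ and $L$,
$$\|\Psi_\tau\|^2=P_L(\tau)\le u_{2L}^{-1}\prod_{T\in\tau}p_{|T|}\le2\prod_{T\in\tau}p_{|T|}.$$

For a vector $\Psi$, define $N(\Psi)\ge0$ by $N(\Psi)^2=\operatorname{Tr}(\operatorname{Tr}_{I^c}|\Psi\rangle\langle\Psi|)^\alpha$. Then $N(\Psi)=\|M\|_{2\alpha}^\alpha$, where $M$ is the coefficient matrix of $\Psi$. This is subadditive: it is the square root of a subadditive function if $2\alpha\le1$, and a power less than one of a norm otherwise.

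We have $N(\Psi_\tau)^2\le2\prod_{T\in\tau}w(T)$, and therefore
$$\bigl|N(\Psi_L)-N(\Psi_\emptyset+\Psi_{\{T_*\}})\bigr|\le\sqrt2\bigl(\eta_1+\eta_1^2+\eta_2\sqrt{Z(\ell)}\bigr),\tag{3}$$
where
$$\eta_1=\sum_{n\ge2}2\sqrt2\,n\theta^{n/6},\qquad \eta_2=\sum_{(i,j)\ne(0,0)}\sqrt2\,\theta^{(|i|+|j|)/2}.$$
Both numbers tend to zero as $D\to\infty$.

The flags at sites $1$ and $\ell+1$ are both $1$ in $\Psi_\emptyset$ and both $0$ in $\Psi_{\{T_*\}}$. These two vectors thus have orthogonal supports both inside and outside $I$. Consequently
$$\lim_{L\to\infty}N(\Psi_\emptyset+\Psi_{\{T_*\}})^2=P(\tau=\emptyset)^\alpha+\mu^{-\alpha}y_\ell .$$
Here $P(\tau=\emptyset)\ge2/\mu-1$. As $1\le1+y_\ell\le3Z(\ell)$, combining this with (3) proves the claim, uniformly in $\ell$ and $y$. ∎

**Theorem 3.** *Let $0<\alpha<1$. For a sequence $(f(\ell))_{\ell\ge1}$ that is not identically zero, the following are equivalent:*

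1. *$f$ is the profile of a translation-invariant state of some finite local dimension;*
2. *$f$ is the profile of a pure such state;*
3. *$\inf_{\ell\geq1} f(\ell)>0$ and $\sup_\ell|f(\ell+1)-f(\ell)|<\infty$.*

**Proof.** Clearly 2 implies 1. Assume 1. The increments are bounded by (1), and $s_\alpha(\ell)\ge s_1(\ell)\ge s_1(1)$. The last number vanishes only for a pure product state, whose profile is zero. This gives 3.

Assume 3. With $f(0)=0$, the sequence is $d_0$-admissible for some $d_0$. Since $\inf_{\ell\ge1} Z(\ell)>1$, we can apply Lemma 2 with $\eta Z(\ell)<\frac12(Z(\ell)-1)$ for all $\ell\ge1$. Let
$$Y_\ell=\bigl[\tfrac12(Z(\ell)-1),\,2(Z(\ell)-1)\bigr],\qquad \Delta_\ell(y)=Z(\ell)-\operatorname{Tr}(\rho^y_{[1,\ell]})^\alpha.$$
Then $\Delta_\ell>0$ when $y_\ell$ is the left endpoint of $Y_\ell$, and $\Delta_\ell<0$ when it is the right endpoint.

Send each $y_\ell$ to the point of $Y_\ell$ nearest to $y_\ell+\Delta_\ell(y)$. This is a continuous map of the compact convex set $\prod_\ell Y_\ell$ into itself. By the Schauder–Tychonoff theorem it has a fixed point. The signs at the endpoints force $\Delta_\ell=0$ there for every $\ell$, which says $s_\alpha=f$. ∎

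For example, a pure state can have $s_\alpha(\ell)=1$ for infinitely many $\ell$ and $s_\alpha(\ell)\ge\ell$ for infinitely many others. Such behaviour needs sufficiently large spins, as we now show. The next inequality is a version for $\alpha>0$ of the rank inequality $r_A\le r_{AB}r_{BC}$ of Cadney et al. [13]. Its proof uses the local filtering of [14].

**Proposition 4.** *With $\gamma=2\alpha/(1+\alpha)$, every finite-dimensional state $\rho_{ABC}$ satisfies*
$$S_\alpha(\rho_{AB})+S_\alpha(\rho_{BC})\ge S_\gamma(\rho_A)\ge2S_\alpha(\rho_A)-\log\dim A.$$

**Proof.** Write $t$ for the left side, and note that $1/\gamma=1+1/(2\kappa)$. Let $\rho_A=\sum_i\lambda_i|i\rangle\langle i|$ with decreasing $\lambda_i>0$. Fix $r$ and put
$$K=\sum_{i\le r}\sqrt{\lambda_r/\lambda_i}\,|i\rangle\langle i|,\qquad q=r\lambda_r,\qquad \rho'=K\rho K/q.$$
Then $\rho'_A$ is flat of rank $r$. As $K$ is a contraction, the eigenvalues of $q\rho'_{AB}$ are dominated by those of $\rho_{AB}$, and $q\rho'_{BC}\le\rho_{BC}$. Weak monotonicity gives
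$$t\ge S_1(\rho'_{AB})+S_1(\rho'_{BC})+2\kappa\log q\ge\log r+2\kappa\log(r\lambda_r).$$
Equivalently, $\lambda_r^\gamma\le2^{(1-\gamma)t}/r$. Summing over $r$ yields
$$S_\gamma(\rho_A)\le t+\frac{\log(1+\ln\dim A)}{1-\gamma}.$$
Apply this to $\rho^{\otimes k}$, divide by $k$, and let $k\to\infty$ to remove the last term.

The second inequality is Hölder's inequality $\|\rho_A\|_\alpha\le(\dim A)^{1/(2\kappa)}\|\rho_A\|_\gamma$. ∎

**Theorem 5.** *Let $0<\alpha<1$. Every profile $f$ in local dimension $d$ satisfies*
$$f(\ell)\ge f(j)-\tfrac j2\log d\qquad\text{for all }j\le\ell.\tag{4}$$
*Conversely, let $f$ be $d$-admissible and satisfy (4), and let $\varepsilon>0$. Then some translation-invariant state of local dimension $d$, not necessarily ergodic, has $s_\alpha(\ell)=f(\ell)+O(\ell^\varepsilon)$.*

**Proof.** For (4), apply Proposition 4 to consecutive intervals $A,B,C$ of lengths $j,\ell-j,j$.

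For the converse, put $g=f/\log d$ and fix an integer $r\ge1/\varepsilon$. For even $m\ge2$, consider the state of period $m^r+2m$ in which each period holds two adjacent rainbows of $m/2$ pairs, followed by $m^r$ sites in $|0\rangle$. Let $\rho$ be the mixture of all these states and their translates, each translate having weight
$$w_m=c\,m^{-(r+2)/\alpha}d^{-(m-g(m))/\kappa},$$
where $c$ normalizes the mixture.

Let $k_m$ be the largest number of pairs in the $m$th state cut by an interval of length $\ell$. By subadditivity,
$$\operatorname{Tr}\rho_{[1,\ell]}^\alpha\le3c^\alpha\sum_m m^{-2}\,d^{(1-\alpha)(k_m-m+g(m))}.$$
Always $k_m\le\min(\ell,m)$. We bound the exponent in three cases.

- If $\ell\le m$, then $k_m-m+g(m)\le g(\ell)$ by admissibility.
- If $m<\ell\le m^r$, the interval meets at most one double rainbow. It cuts at most $m/2$ pairs if it cuts only one rainbow, and at most $m-(\ell-m)$ if it cuts both. By (4) and admissibility respectively, again $k_m-m+g(m)\le g(\ell)$.
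- If $\ell>m^r$, then $k_m-m+g(m)\le m\le\ell^{\varepsilon}$.

Hence $s_\alpha(\ell)\le f(\ell)+O(\ell^\varepsilon)$.

For even $\ell$, the interval between the two centres of the state with $m=\ell$ is maximally mixed. So $\rho_{[1,\ell]}\ge w_\ell d^{-\ell}\,1$, which gives $s_\alpha(\ell)\ge f(\ell)-O(\log\ell)$. Odd $\ell$ follow by (1). ∎

## IV. $1<\alpha\le\infty$

Here there is one more elementary restriction. Unless $\rho$ is maximally mixed, $s_1(k)<k\log d$ for some $k$. Since $s_\alpha\le s_1$ and $s_1$ is subadditive, the profile $f=s_\alpha$ then satisfies
$$\limsup_{\ell\to\infty}f(\ell)/\ell<\log d.\tag{5}$$

For $\alpha>1$, a rare component is felt through its intervals of *least* entropy. We therefore need a configuration in which this minimum is prescribed for every length. We obtain it by folding a lattice path about the origin and matching its steps like brackets. Bracket matchings are a known source of entanglement in spin chains [15]. The folding is what controls all intervals simultaneously.

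**Lemma 6.** *Let $h(0)=0$, $h(t)\ge0$ and $h(t)-h(t-1)=\pm1$. List the sites of $\mathbb Z$ in the order $1,0,2,-1,3,\dots$, and let $J_t$ be the interval formed by the first $t$ of them. For every $R$ there is a state $\sigma_R$, consisting of pairs inside $J_R$ and otherwise of maximally mixed qudits, with the following property. Its marginal on any interval $J$ is flat of rank at least $d^{h(|J|)}$, with equality for $J=J_t$, $t\le R$.*

**Proof.** Identify the $t$th site of the list with the $t$th step of $h$. Match each down-step with the latest earlier up-step that is still unmatched. Put a pair on each match lying in $J_R$.

The marginal on $J$ is flat of rank $d^{e(J)}$, where $e(J)$ is $|J|$ minus twice the number of pairs inside $J$. Thus $e(J_t)=h(t)$ for $t\le R$. Deleting pairs only increases $e$, so for the inequality we may take $R=\infty$.

Matched steps have opposite parity, so every pair joins a positive site to a non-positive one. If $J$ does not contain both $0$ and $1$, then $e(J)=|J|\ge h(|J|)$.

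Otherwise, let $t$ be maximal with $J_t\subset J$, and put $k=|J|-t$. The remaining sites of $J$ are the steps $t+2,t+4,\dots,t+2k$. No two of these are matched to each other. Suppose $q$ of them are matched into $J_t$.

A step after time $t$ is matched into $J_t$ exactly when it is the first after $t$ to reach one of the levels $h(t)-1,h(t)-2,\dots$. Our steps have the parity of $t$, so they can only reach $h(t)-2,h(t)-4,\dots$. Hence $\min_{[t,t+2k]}h\le h(t)-2q$, and
$$e(J)=h(t)+k-2q\ \ge\ k+\min_{[t,t+2k]}h\ \ge\ h(t+k).$$
The last inequality holds because every point of $[t,t+2k]$ is within distance $k$ of $t+k$. ∎

For pure states we also need a substitute for the maximally mixed background. The following is a min-entropy version of the result of [6], proved with the weighted graph states of [16].

**Lemma 7.** *For every $F(\ell)=o(\ell)$ there is a pure translation-invariant qubit state with $s_\infty(\ell)\ge F(\ell)$ for all large $\ell$.*

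**Proof.** Take integers $r_k\ge1$ with $r_{k+1}\ge3r_k$. Put $\theta_{ij}=2^{-k}$ if $|i-j|=r_k$, and $\theta_{ij}=0$ otherwise. Start from $|+\rangle^{\otimes\mathbb Z}$ and apply a controlled phase of angle $\theta_{ij}$ to each two sites $i,j$. Since $\sum_j\theta_{ij}<\infty$, these commuting gates define an automorphism, so the resulting state is pure.

For an interval $I$, direct computation gives
$$\operatorname{Tr}\rho_I^2=\mathbb E_{z,z'}\prod_{j\notin I}\cos^2\Bigl(\tfrac12\sum_{i\in I}\theta_{ij}(z_i-z_i')\Bigr),$$
with $z,z'$ independent and uniform in $\{0,1\}^I$. If $|I|\le r_k/2$, each site $i+r_k$ with $i\in I$ lies outside $I$ and interacts with no site of $I$ other than $i$. Keeping only these factors gives
$$\|\rho_I\|_\infty^2\le\operatorname{Tr}\rho_I^2\le\bigl(1-\tfrac12\sin^2(2^{-k-1})\bigr)^{|I|}.$$
Thus $s_\infty(\ell)\ge\eta_k\ell$ for $\ell\le r_k/2$, where $\eta_k>0$ depends only on $k$. It remains to choose $r_k$ so large that $F(\ell)\le\eta_{k+1}\ell$ for $\ell>r_k/2$. ∎

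**Theorem 8.** *Let $f$ be $d$-admissible and satisfy (5). There are an ergodic translation-invariant state of local dimension $d$ and a constant $C$ such that*
$$f(\ell)-C\le s_\alpha(\ell)\le f(\ell)+\kappa\,(\log\ell+2\log\log\ell+C)\tag{6}$$
*for all $\ell\ge2$ and all $\alpha\in(1,\infty]$ simultaneously. If $f(\ell)=o(\ell)$, the same holds for a pure state of local dimension $32d^3$.*

**Proof.** Let $h(\ell)$ be the least integer of the parity of $\ell$ that is at least $f(\ell)/\log d$. Then $h$ is a path as in Lemma 6, and $0\le h\log d-f<2\log d$.

*The ergodic state.* By (5), there are an integer $A$ and a constant $C_0$ with $h(\ell)\le(1-1/A)\ell+C_0$. For $R=2^k$, $k\geq1$, call the tiles of length $n=(2A+1)R$ *active*. Such a tile has a core of $R$ sites carrying the restriction of $\sigma_R$ to $J_R$. On each side of the core is a padding of $AR$ sites. Paddings and inactive tiles are maximally mixed.

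Set $p_n=c/(nk^2)$ for active lengths and $p_n=c2^{-n}$ for the others, with $c$ normalizing. The mean is finite. Let $\rho$ be the average of these states over the renewal process. The process is mixing, and distinct tiles are independent given the tiling. So $\rho$ is clustering, and hence ergodic.

Fix a tiling and an interval $I$ of length $\ell$. If $I$ meets at most one core, its marginal is flat of rank at least $d^{h(\ell)}$, by Lemma 6. If it meets several cores, it contains a whole padding for each of them. Then at most $\ell/A$ of its sites lie in cores, and its marginal is flat of rank at least $d^{h(\ell)-C_0}$. Averaging gives $\|\rho_I\|_\infty\le d^{C_0-h(\ell)}$, which proves the lower bound.

For the upper bound, take the least $R=2^k\ge\ell$, with corresponding tile length $n$. With probability $p_n/\mu$, the interval $I$ is the copy of $J_\ell$ in such a core. So $\rho_I$ dominates $p_n/\mu$ times a flat state of rank $d^{h(\ell)}$, and
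$$s_\alpha(\ell)\le h(\ell)\log d+\kappa\log(\mu/p_n).\tag{7}$$
This gives (6).

*The pure state.* Apply Lemma 7 to $F(y)=\max_{\ell\le14y}f(\ell)$, and call the result the background. In Lemma 1 take $\mathcal K=(\mathbb C^d)^{\otimes3}\otimes(\mathbb C^2)^{\otimes4}$. Let $\chi$ have the background on the first qubit of each site, and all other factors in $|0\rangle$.

Active tiles now have length $n=4R$, $R=2^k$, and $p_n$ is given by the same formulas. An active tile consists of four zones of $R$ sites: a store, a padding, a core and a second padding. The unitary $U_n$ does two things:

- It moves the $4R$ background qubits of the tile into the store, four per site, preserving their order.
- On the first qudits of the other three zones it prepares $\sigma_R$, with $J_R$ as the core. A purification is placed on the $3R$ qudits of the store.

On inactive tiles $U_n=1$. Call the sites of stores and inactive tiles *outer*.

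Fix a tiling. The qudit part and the background are then independent, so their min-entropies add. Let $I$ have length $\ell$ and contain $b$ outer sites.

- If $b=0$, Lemma 6 gives min-entropy at least $f(\ell)$.
- If $b\ge\ell/14$, then $I$ holds an interval of at least $\ell/14$ background qubits. These contribute at least $f(\ell)-O(1)$.
- If $0<b<\ell/14$, then $I$ contains a whole padding for each core it meets. It therefore contains at least $(\ell-b)/2$ padding sites. By (1), the qudits contribute at least $(\frac{\ell-b}2-3b)\log d\ge\frac\ell4\log d\ge f(\ell)-O(1)$.

So for every tiling, the marginal on $I$ has norm at most $\lambda=2^{C-f(\ell)}$, for a suitable $C$.

This bound survives superposition. In (2), write $\omega=(a,a')$ for the flags inside and outside $I$. For a unit vector $\varphi=\sum_a|a\rangle\otimes\varphi_a$ on $I$, the triangle and Cauchy–Schwarz inequalities give
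$$\|(\langle\varphi|\otimes1)\Psi_L\|^2\le\lambda\sum_{a'}\Bigl(\sum_a\sqrt{P_L(a,a')}\,\|\varphi_a\|\Bigr)^2\le\lambda.$$
Letting $L\to\infty$ proves the lower bound in (6).

Finally, let $\Pi$ project onto the all-zero flag string in $I$. Then $\Pi\rho_I\Pi$ is the unnormalized mixture of the marginals over the tilings with those flags. These include all tilings in which $I$ is the copy of $J_\ell$ in a core. Since $\|\rho_I\|_\alpha\ge\|\Pi\rho_I\Pi\|_\alpha$, inequality (7) holds again. ∎

The logarithm in (6) arises because a large tile must sit in one particular position. We now show that no construction avoids this cost. The proof uses the test operators of Audenaert [17], applied to overlapping blocks.

**Proposition 9.** *Let $1<\alpha\le\infty$, let $\rho$ be translation-invariant, and put $x(\ell)=\|\rho_{[1,\ell]}\|_\alpha=2^{-s_\alpha(\ell)/\kappa}$. For every $T\subset\mathbb Z$ with at least two elements and diameter at most $\ell$,*
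$$x(\ell)^2\le\frac{x(\ell)}{|T|}+\max_{a\ne b\in T}x(|a-b|).\tag{8}$$

**Proof.** We first claim that operators $X$ on $AB$ and $Y$ on $AC$ satisfy
$$\|(X\otimes1_C)(Y\otimes1_B)\|_q\le\|X\|_q\|Y\|_q,\qquad1\le q\le\infty.\tag{9}$$
This is clear for $q=\infty$. For $q=1$ it suffices to take $X=|u\rangle\langle u'|$ and $Y=|v\rangle\langle v'|$ with unit vectors. Up to isometries, the product is then the map $(\langle u'|\otimes1_C)(|v\rangle\otimes1_B)$ from $B$ to $C$. This is a product of two matrices of Hilbert–Schmidt norm one, so its trace norm is at most one. Bilinear complex interpolation [18] gives the remaining $q$.

Let $I_a=(a,a+\ell]$, and let $\psi$ purify the state of an interval containing all $I_a$, $a\in T$. Complements below include the purifying system. For a subsystem $I$, put
$$X_I=(\rho_I/\|\rho_I\|_\alpha)^{\alpha-1}.$$
For $\alpha=\infty$, let $X_I$ instead be the top spectral projection of $\rho_I$ divided by its rank. In both cases
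$$0\le X_I\le1,\qquad\|X_I\|_\kappa=1,\qquad\operatorname{Tr}\rho_IX_I=\|\rho_I\|_\alpha.$$
The Schmidt decomposition shows that $X_I\psi=X_{I^c}\psi$.

The vectors $\varphi_a=X_{I_a}\psi$ therefore satisfy $\langle\psi,\varphi_a\rangle=x(\ell)$ and $\|\varphi_a\|^2\le x(\ell)$. For $a<b$ in $T$, the complement of $I_a^c\cup I_b$ is the interval $(a,b]$. Hölder's inequality and (9) give
$$|\langle\varphi_a,\varphi_b\rangle|=\bigl|\operatorname{Tr}\rho_{I_a^c\cup I_b}X_{I_a^c}X_{I_b}\bigr|\le x(b-a).$$
Now expand the right side of $|T|^2x(\ell)^2\le\|\sum_{a\in T}\varphi_a\|^2$. ∎

**Theorem 10.** *Let $1<\alpha\le\infty$. The following hold for every translation-invariant state of finite local dimension.*

1. *If $\liminf_\ell s_\alpha(\ell)<\infty$, then $\sup_\ell s_\alpha(\ell)<\infty$.*
2. *For integers $1\le a\le b\le\ell$,*
$$s_\alpha(\ell)\ge\min\Bigl\{\kappa\log\frac b{2a},\ \frac12\Bigl(\min_{a\le j\le b}s_\alpha(j)-\kappa\Bigr)\Bigr\}.$$
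3. *There is a $2$-admissible $f(\ell)=o(\ell)$, independent of the state and of $\alpha$, such that*
$$\limsup_{\ell\to\infty}\frac{|s_\alpha(\ell)-f(\ell)|}{\log\ell}\ge\kappa.$$
*In particular, the coefficient of $\log\ell$ in (6) is optimal.*

**Proof.** 1. We follow the usual proof of Khintchine's recurrence theorem. Suppose $x(\ell)\ge\delta>0$ for arbitrarily large $\ell$, and let $G=\{j\ge0:x(j)\ge\delta^2/2\}$. Note that $0\in G$. By (8), every finite set with at least $2/\delta$ elements contains two distinct elements whose distance is in $G$.

Hence there is a maximal set $T_0\subset\mathbb Z$ without two such elements, and it is finite. By maximality, every $j\ge0$ has $|j-t|\in G$ for some $t\in T_0$. By (1),
$$s_\alpha(j)\le\kappa\log(2/\delta^2)+\max_{t\in T_0}|t|\log d.$$

2. Apply (8) to the multiples of $a$ in $[0,b]$, of which there are more than $b/a$. Either $x(\ell)\le2a/b$, or $x(\ell)^2/2\le\max_{a\le j\le b}x(j)$. Take logarithms.

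3. Let $\ell_1=2$, $\ell_{k+1}=2^{\ell_k}$, and
$$f(\ell)=\min\{\sqrt\ell,\ \min_k|\ell-\ell_k|\}.$$
We may assume $s_\alpha(j)=f(j)+O(\log j)$, since otherwise the upper limit is infinite. For large $\ell=\ell_k$, take $a=(\log\ell)^4$ and $b=\ell/2$. On $[a,b]$ we have $f\ge(\log\ell)^2$. Part 2 thus gives
$$s_\alpha(\ell)\ge\kappa(\log\ell-4\log\log\ell-2),$$
whereas $f(\ell)=0$. ∎

By Theorem 3, part 1 is false for every $\alpha\in(0,1)$. Applying Theorem 8 to the sequence in part 3 gives a single pure state whose profile oscillates with unbounded amplitude for all $\alpha>1$.

## V. Classical case

The profile of a stationary process is non-decreasing. To logarithmic accuracy, this is the only additional restriction.

**Theorem 11.** *Let $\alpha\in(0,\infty]\setminus\{1\}$, and let $f$ be $d$-admissible and non-decreasing. If $\alpha>1$, assume (5). Then some stationary process on $d$ letters, not necessarily ergodic, has $s_\alpha(\ell)=f(\ell)+O(\log\ell)$.*

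**Proof.** Put $g=f/\log d$.

For $\alpha<1$, let $Q_m$ be uniform on the sequences of period $m$. Its blocks of length $\ell$ are uniform on $d^{\min(\ell,m)}$ words. Mix the $Q_m$ with weights $c\,m^{-2/\alpha}d^{-(m-g(m))/\kappa}$. Then $2^{(1-\alpha)s_\alpha(\ell)}$ is at most the sum of the numbers
$$c^\alpha m^{-2}d^{(1-\alpha)(g(m)-(m-\ell)_+)},\qquad m\ge1,$$
and at least the one with $m=\ell$. The claim follows because $g(m)-(m-\ell)_+\le g(\ell)$.

For $\alpha>1$, choose an integer $A$ with $g(\ell)\le(1-2/A)\ell+O(1)$. Let $Q_m$ alternate runs of $m$ zeros with $Am$ independent uniform letters, with a uniformly random shift. Mix these with weights $w_m=c\,m^{-2}d^{-g(m)/\kappa}$.

An interval of length $\ell$ that meets at most one run contains at least $(\ell-m)_+$ uniform letters. One that meets several runs contains at least $(1-2/A)\ell$. In both cases this number plus $g(m)$ is at least $g(\ell)-O(1)$. The triangle inequality for the $\alpha$-norm gives $s_\alpha(\ell)\ge f(\ell)-O(1)$.

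On the other hand, the word $0^\ell$ has probability at least $w_\ell/((A+1)\ell)$. Hence $s_\alpha(\ell)\le f(\ell)+3\kappa\log\ell+O(1)$. ∎

## VI. Epilogue

The monotonicity of the von Neumann block entropy leaves a different trace on each side of $\alpha=1$. For $\alpha<1$, the possible fall of the entropy is limited by the size of the spins. If that size may be chosen freely, only bounded increments and a positive lower bound remain. For $\alpha>1$, the limit does not depend on the dimension: an entropy that has been large over a range of lengths cannot later fall much below $\kappa$ times the logarithmic width of that range.

Several questions remain. For $\alpha>1$ we have no exact description comparable to Theorem 3. Inequality (8) suggests that one would involve the difference sets contained in the sublevel sets of the profile. We have not shown that the states in Theorem 5 can be chosen ergodic or pure, nor that the pure states in Theorem 8 exist in local dimension $d$. It would also be interesting to know which profiles remain possible for ground states of translation-invariant interactions of finite range.
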